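# Benign Overfitting in Physics-Informed Kernel Regression via One Energy Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wong, Wu, Liu and Lu bounded the Sobolev-norm variance and bias of kernel ridge(less) regression for linear inverse problems. We derive both bounds from one identity, obtained by expanding a square. The variance bound needs no concentration, and the bias bound needs one matrix Chernoff inequality and Markov's inequality. The argument also sharpens the learning curve of the interpolator: the concentration coefficient enters to the first power, where it was squared in the variance and cubed in the bias.

One weight in the published bias bound must be corrected when the error norm is weaker than the $L^2$ norm of the measurements. In that range we show that the printed bound is false, prove the corrected one, and show that the resulting exponent for interpolation is sharp.

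## 1 Introduction

Many inverse problems ask for a function $f^*$ that can be observed only through a differential operator $\mathcal A$. The data are $y_j=\mathcal Af^*(x_j)+\varepsilon_j$ at independent random points $x_1,\dots,x_n$. Given a kernel Sobolev norm $\|\cdot\|_\beta$, there are two standard estimators.

**Regularized least squares** ($\gamma_n>0$):
$$\hat f=\arg\min_f\ \frac1n\sum_{j}(\mathcal Af(x_j)-y_j)^2+\gamma_n\|f\|_\beta^2 .$$

**Minimum norm interpolation** ($\gamma_n=0$):
$$\hat f=\arg\min_f\ \{\|f\|_\beta:\ \mathcal Af(x_j)=y_j\text{ for all }j\}.$$

Wong, Wu, Liu and Lu [1] treat the two together, measuring the error in a second norm $\|\cdot\|_{\beta'}$. Their main result is a pair of bounds on the variance and the bias [1, Theorems 3.6 and 3.7]. It indicates that inverting $\mathcal A$ can damp the fitted noise enough for overfitting to be benign in fixed dimension. The proof runs through long, separate matrix computations for the two terms, which raises a question:

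> *Does one elementary fact about the estimator account for both bounds?*

We show that it does. The low and high frequency parts of the fit add up to the data. After a suitable centering, they have a nonnegative inner product in the geometry of the inverse tail kernel matrix. Neither part can then be longer than their sum.

### 1.1 Related Works

**Benign overfitting.** Splitting the spectrum into a head and a tail goes back to Bartlett, Long, Lugosi and Tsigler [2]. The proof in [1] adapts that of Tsigler and Bartlett [3], in the kernel form due to Barzilai and Shamir [4], who introduced the concentration coefficient used here. That route derives an equation for the head, splits the bias into five terms, and applies the Woodbury formula. Tang et al. [5] extend [3] to a different test covariance.

McRae et al. [6] give a short deterministic analysis of the $L^2$ risk when the target lies in the head and the two Gram matrices are well conditioned. Imanov et al. [7] bound the unweighted head variance in a few lines using the semidefinite order. The viewpoint closest to ours is that of Lecué and Shang [8] and Gavrilopoulos, Lecué and Shang [9], who treat the head as a ridge estimator whose loss is determined by the tail.

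**Inverse problems and sampling.** Comparing a dual variable with a source element and expanding a square is a classical device in regularization theory [10, 11]. Our identity applies it to the head, with a source element built from the sample. In the applications we also borrow the dyadic decomposition of Krieg and Ullrich [12] and the diagonal dominance argument of [4, 6].

### 1.2 Contribution and Technical Challenges

- **A short proof.** The main theorem follows from Lemma 3.2 and Appendices A–C. We use no Woodbury formula, no concentration of traces, no upper bound on the head Gram matrix, and no lemma of [1].

- **Weighted norms.** The new difficulty compared with [3, 4] is that the weights of the error norm do not commute with the sample matrices. Lemmas D.1 and E.1 of [1] bound a form $x^\top D^{-1}MDx$ below using the least eigenvalue of $M\succ0$. This step is invalid in general, since such a form can be negative. Our identity contains no error weights, so they can be inserted afterwards, coordinate by coordinate.

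- **A necessary correction.** Let $b=2p+\lambda\beta'$, in the notation below. We prove the variance theorem of [1] for every $b$, and its bias theorem for $b\ge0$, both in stronger form. For $b<0$ the printed bias theorem fails for every admissible kernel. It becomes true when its $k$-th weight is replaced by the largest preceding weight, and we prove that statement.

## 2 Preliminaries, Notations, and Assumptions

Let $(\psi_i)$ be an orthonormal basis of $L^2$ of the input distribution, consisting of eigenfunctions of the kernel with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We identify a function with its coefficient sequence and set $\|f\|_\beta^2=\sum_i\lambda_i^{-\beta}f_i^2$. As in [1], $\mathcal A\psi_i=p_i\psi_i$ with $p_i\ne0$, and $0\le\beta'\le\beta\le 1$. The function $u^*=\mathcal Af^*$ lies in $L^2$. Given the inputs, the noise is centered with covariance $\sigma^2I$.

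We work with $u=\mathcal Af$. Put
$$s_i=p_i^2\lambda_i^{\beta},\qquad w_i=p_i^{-2}\lambda_i^{-\beta'},\qquad S=\operatorname{diag}(s_i),\qquad W=\operatorname{diag}(w_i).$$
Writing $\|v\|_M^2=v^\top Mv$, we have $\|f\|_\beta=\|u\|_{S^{-1}}$ and $\|f\|_{\beta'}=\|u\|_W$. The operator $S$ is the $\tilde\Sigma$ of [1], and has finite trace, as required there by Assumption 3.5. Note that
$$w_is_i=\lambda_i^{\beta-\beta'}\quad\text{is nonincreasing in } i. \tag{1}$$

Let $\alpha_k,\beta_k$ be numbers such that, for almost every $x$,
$$\sum_{i\le k}\psi_i(x)^2\le\beta_kk,\qquad \alpha_k\sum_{i>k}s_i\le\sum_{i>k}s_i\psi_i(x)^2\le\beta_k\sum_{i>k}s_i. \tag{2}$$
The coefficients with these names in [1] satisfy (2). The following assumptions of [1] are needed only to turn our bounds into rates.

**Assumption 2.1 (Capacity and source conditions).** We have $\lambda_i\asymp i^{-\lambda}$ and $p_i\asymp i^{-p}$, with $\lambda>1$ and $p<0$. Also $\|f^*\|_r<\infty$ for some $r>\beta'$ with $2p+\lambda r>0$.

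**Assumption 2.2 (Well-behaved features).** We have $\bar\beta:=\sup_k\beta_k<\infty$ and $\inf_k\alpha_k>0$.

The rates depend on three exponents.

| Exponent | Meaning | Range |
|---|---|---|
| $a=2p+\lambda\beta$ | $s_i\asymp i^{-a}$ | $a>1$ |
| $b=2p+\lambda\beta'$ | $w_i\asymp i^{b}$ | $b\le a$ |
| $c=2p+\lambda r$ | $\sum_i i^{c}(u_i^*)^2<\infty$ | $c>b_+:=\max\{b,0\}$ |

**Decomposition of signals.** Fix $k\ge1$. The subscripts $\le k$ and $>k$ select the head and tail coordinates. Let $z_i=(\psi_i(x_j))_{j\le n}\in\mathbb R^n$ and $Z=[z_1,\dots,z_k]$, and define
$$\tilde K_{>k}=\sum_{i>k}s_iz_iz_i^\top,\qquad T=\tilde K_{>k}+n\gamma_nI,\qquad K=ZS_{\le k}Z^\top+T .$$
We write $\mu_j(M)$ for the $j$-th largest eigenvalue of $M$, and $\nu=\mu_k(Z^\top Z)$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $k$ or $\delta$. The symbols $\tilde O$ and $\tilde\Omega$ also hide powers of $\log n$.

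## 3 Main Theorem: Excess Risk from an Energy Identity

**Lemma 3.1.** If $K\succ0$, then $\hat u=\mathcal A\hat f$ has coefficients $\hat u_i(y)=s_iz_i^\top\theta$, where $\theta=K^{-1}y$.

*Proof.* In the variables $u_i/\sqrt{s_i}$, the two problems are ordinary ridge regression and minimum norm interpolation in $\ell^2$. Their design operator $\Phi$ has columns $\sqrt{s_i}z_i$, and their solution is $\Phi^\top(\Phi\Phi^\top+n\gamma_nI)^{-1}y=\Phi^\top\theta$. ∎

### 3.1 Excess Risk and the Energy Identity

Let $y^*=(u^*(x_j))_{j\le n}$. By linearity, $\mathbb E_\varepsilon\|\hat f-f^*\|_{\beta'}^2=B+V$, where
$$B=\|\hat u(y^*)-u^*\|_W^2,\qquad V=\mathbb E_\varepsilon\|\hat u(\varepsilon)\|_W^2 .$$
The next lemma controls $V$ when $h=0$ and $B$ when $h=u^*_{\le k}$.

**Lemma 3.2 (Energy identity).** Suppose $T\succ0$ and $\nu>0$. For $y\in\mathbb R^n$ and $h\in\mathbb R^k$, put
$$\theta=K^{-1}y,\qquad e=\hat u_{\le k}(y)-h,\qquad g=Z(Z^\top Z)^{-1}S_{\le k}^{-1}h .$$
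Then
$$\|Ze\|_{T^{-1}}^2+2\|e\|_{S_{\le k}^{-1}}^2+\|\theta-g\|_T^2=\|y-Zh-Tg\|_{T^{-1}}^2. \tag{3}$$

*Proof.* The equation $K\theta=y$ reads $Z\hat u_{\le k}+T\theta=y$, so
$$Ze+T(\theta-g)=y-Zh-Tg .$$
Take squared $T^{-1}$-norms. The cross term is $2e^\top Z^\top(\theta-g)$, and $Z^\top(\theta-g)=S_{\le k}^{-1}\hat u_{\le k}-S_{\le k}^{-1}h=S_{\le k}^{-1}e$. ∎

### 3.2 Concentration Coefficients

**Definition 3.3.** Set
$$t=\|S_{>k}\|+\frac{\mu_1(T)}n,\qquad \rho=\frac{nt}{\mu_n(T)},\qquad \tau=\gamma_n+\frac{\beta_k\operatorname{tr}S_{>k}}{n}.$$

Here $\rho\ge1$ is exactly the concentration coefficient $\rho_{k,n}$ of [1]. Since $\mu_n(T)\le\operatorname{tr}(T)/n\le n\tau$ by (2), we have
$$t\le\rho\tau. \tag{4}$$
We regard a bound as vacuous if one of its denominators vanishes.

### 3.3 Main Results

The proofs are in Appendices B and C.

**Theorem 3.4 (Bound on Variance).** For every $k$ and every sample,
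$$V\le\sigma^2\left(\frac{\rho}{\nu}\sum_{i\le k}w_i+\min\left\{\rho\,w_{k+1},\ \rho^2\,\frac{\sum_{i>k}w_is_i^2\|z_i\|^2}{n^2\|S_{>k}\|^2}\right\}\right). \tag{5}$$
In particular,
$$V\le\sigma^2\rho^2\left(\frac{\sum_{i\le k}p_i^{-2}\lambda_i^{-\beta'}\|z_i\|^2}{\mu_k(Z^\top Z)^2}+\frac{\sum_{i>k}p_i^2\lambda_i^{2\beta-\beta'}\|z_i\|^2}{n^2\|S_{>k}\|^2}\right). \tag{6}$$

Inequality (6) is [1, Theorem 3.6], with its traces written as sums.

**Theorem 3.5 (Bound on Bias).** Let $16\beta_kk\log k\le n$ and $0<\delta<1$, and put $\bar w_k=\max_{i\le k+1}w_i$. With probability at least $1-\delta-\exp(-n/(16\beta_kk))$,
$$B\le20\,\bar w_k\left(\frac\rho\delta\|u^*_{>k}\|^2+2t^2\|S_{\le k}^{-1}u^*_{\le k}\|^2\right)+2\|u^*_{>k}\|_W^2. \tag{7}$$
In particular, by (4),
$$B\le\frac{40\rho^2}{\delta}\Big(\bar w_k\|u^*_{>k}\|^2+\bar w_k\,\tau^2\|S_{\le k}^{-1}u^*_{\le k}\|^2+\|u^*_{>k}\|_W^2\Big). \tag{8}$$

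*Remark 1.* The three norms in (8) are those of [1, Theorem 3.7], in the same order. The restriction on $k$ appears in the full statement of that result, [1, Theorem E.3]. The printed bound has $\rho^3$ in place of $\rho^2$, and $w_k=1/(p_k^2\lambda_k^{\beta'})$ in place of $\bar w_k$.

If $b\ge0$, then $\bar w_k\asymp w_k$, so (8) implies the printed bound. If $b<0$, the printed bound is false by Proposition 4.3. The discrepancy arises between Lemma E.1 of [1], which contains $\max_{i\le k}w_i$, and Lemma E.2, which evaluates this maximum as $w_k$.

## 4 Applications

In this section Assumptions 2.1 and 2.2 hold, $0<\delta<1$, and $n$ is large. The upper bounds are proved in Appendix D and the lower bounds in Appendix E. For comparison, the bias exponent printed in [1] is
$$\max\{\lambda(\beta'-r),\,-2p+\lambda(\beta'-2\beta)\}=b-\min\{c,2a\}.$$

### 4.1 Regularized Regression

**Theorem 4.1 (Bias and Variance for Regularized Regression).** Let $\gamma_n\asymp n^{-\gamma}$ with $0<\gamma<a$, and let $k=\lceil n^{\gamma/a}\rceil$. With probability at least $1-\delta-2/n$, we have $\rho\lesssim1$ and
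$$V\lesssim\frac{\sigma^2}{n}\sum_{i\le k}i^b,\qquad B\lesssim\frac1\delta\,n^{\frac\gamma a(b_+-\min\{c,2a\})}.$$

*Remark 2.* For $b\ne-1$ the variance bound is of order $\sigma^2n^{\max\{\gamma(1+b)/a,\,0\}-1}$, as in [1, Theorem 4.1]. For $b=-1$ there is an extra factor $\log n$. The statement in [1] omits it, but it is necessary (Appendix E.3).

### 4.2 Min-norm Interpolation

**Theorem 4.2 (Bias and Variance for Interpolators).** Let $\gamma_n=0$, and take $k\asymp n/\log n$ with $16\bar\beta k\log n\le n$. With probability at least $1-\delta-O(1/\log n)$,
$$V\le\sigma^2\rho\,\tilde O\big(n^{\max\{b,-1\}}\big),\qquad B\le\frac\rho\delta\,\tilde O\big(n^{b_+-\min\{c,2a\}}\big),\qquad \rho=\tilde O(n^{a-1}).$$

*Remark 3.* The corresponding factors in [1, Theorem 4.2] are $\rho^2$ and $\rho^3$. Even with the worst-case value of $\rho$, Theorem 4.2 gives benign overfitting whenever $a<2$, $a+b<1$ and $c>a-1$.

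### 4.3 Implication of the Results

**Weak norms need not improve the bias.** Lowering $b$ below zero continues to improve the variance bound, down to $b=-1$. The bias behaves differently, because it can concentrate on the first few coordinates, whose weights are not small.

**Proposition 4.3.** Fix any admissible parameters with $b<0$.

1. For every kernel satisfying the assumptions, the target $u^*=\psi_1$ has $B\gtrsim k^{-2a}/\rho^2$ for all $k$, almost surely.
2. There are a kernel and a bounded target satisfying the assumptions with the following property. In the setting of Theorem 4.2, along a sequence of sample sizes and with probability tending to one, $\rho=\tilde O(1)$ and $B\ge n^{-\min\{c,2a\}-o(1)}$.

In the setting of Theorem 4.1, part 1 gives $B\gtrsim k^{-2a}$ with high probability, whereas [1, Theorem 3.7] would give $B\lesssim k^{b-2a}/\delta$. So that theorem fails for every $b<0$. Part 2 shows that our exponent in Theorem 4.2 is sharp for $b<0$, whatever fixed power of $\rho$ is allowed.

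**Explicit regularization can restore the gain.** For $b<0$, part 1 also refutes the ridge rate printed in [1] when $c>2a+b$. In the opposite case we have a positive result.

**Proposition 4.4.** In the setting of Theorem 4.1, let $b<0$. With probability at least $1-\delta-2/n$,
$$B\lesssim k^{-\min\{c-b,\,2a\}}+\frac{k}{\delta n}\,k^{-\min\{c,2a\}}.$$

Thus the printed ridge rate holds if $c\le2a+b$ and $\gamma(1-b)\le a$. The second condition covers the balanced choice $\gamma=a/(1+c)$ whenever $c\ge-b$. We do not decide whether that rate holds when $b<0$, $c\le2a+b$ and $\gamma(1-b)>a$.

## 5 Conclusions

The variance and bias bounds for physics-informed kernel regression both follow from the sign of one cross term. The resulting identity does not involve the error norm, so passing from regression to inverse problems costs only a diagonal reweighting. It also shows which weights matter: their sum over the head for the variance, and their maximum for the bias.

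## Appendix A. Concentration Lemma

We quote the matrix Chernoff inequality in the following form.

**Lemma A.1** ([13, Theorem 1.1]). Let $v_1,\dots,v_N\in\mathbb R^d$ be independent, with $\mathbb Ev_jv_j^\top=I$ and $\|v_j\|^2\le L$ almost surely. Then $G=\sum_jv_jv_j^\top$ satisfies
$$\mathbb P(\mu_d(G)\le N/2)\le d\exp\Big(-\frac{N}{8L}\Big),\qquad \mathbb P(\mu_1(G)\ge x)\le d\exp\Big(-\frac xL\Big)\quad\text{for }x\ge8N.$$

Apply the first inequality to the rows of $Z$, with $L=\beta_kk$. If $16\beta_kk\log k\le n$, it gives
$$\mathbb P(\nu\le n/2)\le\exp\Big(-\frac{n}{16\beta_kk}\Big). \tag{9}$$

## Appendix B. Upper Bound for the Variance

*Proof of Theorem 3.4.* With $h=0$, identity (3) gives, for every $y$,
$$\frac{\nu}{\mu_1(T)}\|\hat u_{\le k}(y)\|^2\le\|Z\hat u_{\le k}(y)\|^2_{T^{-1}}\le\|y\|_{T^{-1}}^2\le\frac{\|y\|^2}{\mu_n(T)} .$$
So for $i\le k$ the linear functional $\hat u_i$ has squared norm at most $\rho/\nu$, and $\mathbb E_\varepsilon\hat u_i(\varepsilon)^2\le\sigma^2\rho/\nu$. Multiplying by $w_i$ and summing gives the first term of (5).

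By Lemma 3.1, the tail contributes $\sigma^2\sum_{i>k}w_is_i^2\|K^{-1}z_i\|^2$. Since $K\succeq T$, we have $\|K^{-1}\|\le\rho/(n\|S_{>k}\|)$, which gives the second entry of the minimum. For the first entry, (1) bounds the same sum by
$$w_{k+1}s_{k+1}\operatorname{tr}(K^{-1}TK^{-1})\le w_{k+1}s_{k+1}\operatorname{tr}K^{-1}\le\rho\,w_{k+1}.$$
This proves (5). Inequality (6) follows because $\rho\ge1$ and $\|z_i\|^2=(Z^\top Z)_{ii}\ge\nu$ for $i\le k$. ∎

## Appendix C. Upper Bound for the Bias

*Proof of Theorem 3.5.* Take $y=y^*$ and $h=u^*_{\le k}$ in Lemma 3.2, and put $v=y^*-Zh$. By orthonormality, $\mathbb E\|v\|^2=n\|u^*_{>k}\|^2$. By (9) and Markov's inequality, with the stated probability,
$$\nu\ge n/2\qquad\text{and}\qquad\|v\|^2\le n\|u^*_{>k}\|^2/\delta .$$

Let $R=\|v\|_{T^{-1}}+\|g\|_T$. Identity (3) gives $\|Ze\|_{T^{-1}}\le R$ and $\|\theta\|_T\le R+\|g\|_T\le2R$. The first of these controls the head:
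$$\|e\|^2\le\frac{\mu_1(T)}{\nu}R^2\le2tR^2. \tag{10}$$
The second, together with (1), controls the tail:
$$\|\hat u_{>k}\|_W^2\le w_{k+1}s_{k+1}\sum_{i>k}s_i(z_i^\top\theta)^2\le\bar w_k\,t\,\|\theta\|_T^2\le4\bar w_ktR^2 .$$
Therefore
$$B\le\bar w_k\|e\|^2+2\|\hat u_{>k}\|_W^2+2\|u^*_{>k}\|_W^2\le10\,\bar w_k\,tR^2+2\|u^*_{>k}\|_W^2 .$$
Finally, $\|g\|^2\le\|S_{\le k}^{-1}h\|^2/\nu$ by the definition of $g$, so
$$tR^2\le\frac{2t\|v\|^2}{\mu_n(T)}+\frac{2t\mu_1(T)}{\nu}\|S_{\le k}^{-1}h\|^2\le\frac{2\rho}{\delta}\|u^*_{>k}\|^2+4t^2\|S_{\le k}^{-1}h\|^2 .$$
This proves (7). ∎

## Appendix D. Applications

### D.1 Substituting Polynomial Decay

**Lemma D.1.** If $16\bar\beta k\log n\le n$, then $\mu_1(\tilde K_{>k})\lesssim nk^{-a}$ with probability at least $1-1/n$.

*Proof.* For $j\ge1$ let $m=2^jk$. Apply Lemma A.1 to the rows of $[z_1,\dots,z_m]$. Outside an event of probability $2^{-j}/n$,
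$$\Big\|\sum_{i\le m}z_iz_i^\top\Big\|\le8n+\bar\beta m\log(2^jmn). \tag{11}$$
On the block $m/2<i\le m$ we have $s_i\lesssim m^{-a}$. Summing over the blocks and using $a>1$ gives
$$\mu_1(\tilde K_{>k})\lesssim\sum_{j\ge1}(2^jk)^{-a}\big(n+2^jk(j+\log n)\big)\lesssim nk^{-a}.\qquad∎$$

In both theorems of Section 4, $16\bar\beta k\log n\le n$ and $\gamma_n\lesssim k^{-a}$. By (9) and Lemma D.1, with probability at least $1-2/n$,
$$\nu\ge n/2,\qquad t\lesssim k^{-a}. \tag{12}$$
The source condition gives
$$\|u^*_{>k}\|^2\lesssim k^{-c},\qquad\|u^*_{>k}\|_W^2\lesssim k^{b-c},\qquad\|S_{\le k}^{-1}u^*_{\le k}\|^2\lesssim k^{\max\{2a-c,0\}}.$$
Also $\bar w_k\asymp k^{b_+}$. Intersecting (12) with the Markov event of Appendix C, we obtain from (7), with probability at least $1-\delta-2/n$,
$$B\lesssim\frac\rho\delta\,k^{b_+-\min\{c,2a\}}. \tag{13}$$

### D.2 Regularized Case

*Proof of Theorem 4.1.* Here $\mu_n(T)\ge n\gamma_n\asymp nk^{-a}$, so (12) gives $\rho\lesssim1$. The bias bound is then (13). By (1) and (2),
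$$\sum_{i>k}w_is_i^2\|z_i\|^2\le w_{k+1}s_{k+1}\,n\bar\beta\operatorname{tr}S_{>k}\lesssim nk^{1+b-2a}.$$
So the minimum in (5) is $O(k^{1+b}/n)$, and $k^{1+b}\lesssim\sum_{i\le k}i^b$. ∎

*Proof of Proposition 4.4.* We use the usual comparison with the population ridge solution. Put
$$\Lambda=I+\gamma_nS^{-1},\qquad \bar u=\Lambda^{-1}u^*,\qquad \xi=u^*-\bar u,\qquad d=\hat u(y^*)-\bar u .$$
Since $|\xi_i|\lesssim\min\{1,(i/k)^a\}|u_i^*|$, we have $\|\xi\|^2\lesssim k^{-\min\{c,2a\}}$ and $\|\xi\|_W^2\lesssim k^{-\min\{c-b,2a\}}$.

The normal equations are $\gamma_n\hat u_i/s_i=\frac1n\sum_j\psi_i(x_j)(\xi-d)(x_j)$. Subtract $\gamma_n\bar u_i/s_i=\xi_i$, multiply by $d_i$ and sum over $i$ to get
$$\frac1n\sum_jd(x_j)^2+\gamma_n\|d\|_{S^{-1}}^2=\langle\zeta,d\rangle,\qquad\zeta_i:=\frac1n\sum_j\psi_i(x_j)\xi(x_j)-\xi_i .$$
On the event (12), the left side is $\gtrsim\|d\|_\Lambda^2$. Indeed, $\|d_{>k}\|^2\lesssim\gamma_n\|d\|^2_{S^{-1}}$, and
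$$\|d_{\le k}\|^2\le\frac2n\|Zd_{\le k}\|^2\le\frac4n\sum_jd(x_j)^2+4t\|d\|_{S^{-1}}^2 .$$
Since $b<0$, Cauchy–Schwarz now gives $\|d\|_W\lesssim\|d\|_\Lambda\lesssim\|\zeta\|_{\Lambda^{-1}}$.

Each $\zeta_i$ is a centered average, and $\sum_i\psi_i(x)^2/\Lambda_{ii}\le\bar\beta(k+\operatorname{tr}S_{>k}/\gamma_n)\lesssim k$. Hence $\mathbb E\|\zeta\|^2_{\Lambda^{-1}}\lesssim(k/n)\|\xi\|^2$. Markov's inequality and $B\le2\|\xi\|_W^2+2\|d\|_W^2$ finish the proof. ∎

### D.3 Interpolation Case

*Proof of Theorem 4.2.* The bias bound is (13). On the event (12), the first entry of the minimum in (5) gives
$$V\lesssim\sigma^2\rho\Big(\frac1n\sum_{i\le k}i^b+k^b\Big)=\sigma^2\rho\,\tilde O(n^{\max\{b,-1\}}).$$

To bound $\rho$, let $m=\lceil n^2\log n\rceil$. By (2), the diagonal entries of $\tilde K_{>m}$ are $\gtrsim m^{1-a}$. By orthonormality, its off-diagonal part has expected squared Frobenius norm at most $n^2\sum_{i>m}s_i^2\lesssim n^2m^{1-2a}$. Markov's inequality therefore gives $\mu_n(T)\ge\mu_n(\tilde K_{>m})\gtrsim m^{1-a}$, except with probability $O(n^2/m)=O(1/\log n)$. With (12), this yields $\rho\lesssim nk^{-a}m^{a-1}=\tilde O(n^{a-1})$. ∎

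## Appendix E. Lower Bounds

This appendix justifies our changes to the statements of [1]. None of the upper bounds depends on it.

### E.1 Shrinkage of the First Coordinate

*Proof of Proposition 4.3(1).* Here $y^*=z_1$ and $K\succeq s_1z_1z_1^\top+\mu_n(T)I$. Hence
$$1-\hat u_1=1-s_1z_1^\top K^{-1}z_1\ge\frac{\mu_n(T)}{s_1\|z_1\|^2+\mu_n(T)}\gtrsim\frac{k^{-a}}{\rho},$$
because $\|z_1\|^2\le\bar\beta n$ and $\mu_n(T)\ge ns_{k+1}/\rho$. Now use $B\ge w_1(1-\hat u_1)^2$. ∎

### E.2 Leakage into the First Coordinates

*Proof of Proposition 4.3(2).* We build a kernel whose tail weights the sample points unevenly, so that a high frequency target is partly mistaken for a low frequency one.

**Construction.** Take $\lambda_i=i^{-\lambda}$ and $p_i=i^{-p}$. Let $x=(\eta,\omega)$ consist of two sequences of independent uniform signs. Put
$$\varphi(\eta)=\kappa\Big(1+\sum_{l\ge1}4^{-l}\eta_l\Big)^{-1/2},$$
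with $\kappa>0$ chosen so that $\mathbb E\varphi^2=1$. Then $\varphi\asymp1$ and $\mathbb E[\varphi^{-2}\eta_l]=\kappa^{-2}4^{-l}$. Let $m_0=1$, $m_{l+1}=2^{m_l}$ and $J=\{m_0,m_1,\dots\}$, and set
$$\psi_1=1,\qquad\psi_{m_{2l}}=\eta_l\quad(l\ge1),\qquad\psi_i=\varphi\,\omega_i\quad(i\notin J).$$

We use the indices $m_{2l+1}$ to complete this family to a uniformly bounded orthonormal basis. To do so, let $U$ be the hyperplane reflection of $L^2(\eta)$ that exchanges $1$ and $\varphi$; it is bounded on $L^\infty$. The required basis consists of the Walsh functions $\chi(\eta)$ and the products $(U\chi)(\eta)\chi'(\omega)$, where $\chi'\ne1$ is a Walsh function.

Uniform boundedness and the sparsity of $J$ give Assumption 2.2. They also give its analogue for any other summable power-law weights, as required in [1]. The target
$$u^*=\sum_{l\ge1}2^{-l}m_{2l}^{-c/2}\,\eta_l$$
is bounded and satisfies the source condition.

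Let $l\to\infty$, and put $m=m_{2l}$ and $n=\lfloor m\exp(-\sqrt{\log m})\rfloor$. Then $m=n^{1+o(1)}$, $4^l=O(\log n)$, and $n/m$ decays faster than every power of $1/\log n$. The estimates below hold with probability tending to one.

**Step 1: the spectrum.** Write $Q=\sum_{i\notin J}s_iz_iz_i^\top=DQ_0D$, where $D=\operatorname{diag}(\varphi(x_j))$ and $Q_0$ depends only on the $\omega$-coordinates. Choose $N=\lceil16n\log n\rceil$ indices in $(n,3N]\setminus J$, and apply Lemma A.1 to the corresponding independent sign vectors $D^{-1}z_i$. This shows that $\mu_n(Q_0)$, $\mu_n(Q)$ and $\mu_n(T)$ are all $\gtrsim N^{1-a}$. Together with (12), it follows that
$$\rho=\tilde O(1),\qquad |z_i^\top Q^{-1}z_{i'}|=\tilde O(n^a)\quad\text{uniformly in }i,i'. \tag{14}$$
Moreover $\mu_{k+1}(Q)\le\mu_1(\tilde K_{>k})\lesssim nk^{-a}$. Thus $M=Q_0^{-1}$ satisfies
$$\|M\|=\tilde O(n^{a-1}),\qquad\operatorname{tr}M\asymp\operatorname{tr}Q^{-1}\gtrsim k^a. \tag{15}$$

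**Step 2: a large inner product.** We have
$$z_1^\top Q^{-1}z_m=\sum_{j,j'}M_{jj'}\frac{\eta_l(x_{j'})}{\varphi(x_j)\varphi(x_{j'})}.$$
Multiply all $\omega$-coordinates of $x_j$ by a new independent sign $\varsigma_j$. This preserves the law of the sample and replaces $M_{jj'}$ by $\varsigma_j\varsigma_{j'}M_{jj'}$. Given $M$, the resulting sum has mean $\kappa^{-2}4^{-l}\operatorname{tr}M$ and variance $O(\|M\|_F^2)=O(n\|M\|^2)$. By (15) and Chebyshev's inequality,
$$z_1^\top Q^{-1}z_m=\tilde\Omega(n^a). \tag{16}$$

**Step 3: the bias.** Let $\Delta=u^*-\hat u(y^*)$. The equation $K\theta=y^*$ gives $Q\theta=\sum_{i\in J}\Delta_iz_i$, so
$$\hat u_i=s_i\sum_{i'\in J}(z_i^\top Q^{-1}z_{i'})\Delta_{i'}. \tag{17}$$
Put $E=\sum_{i\in J,\,i<m}|\Delta_i|$ and $F=\sum_{i\in J,\,i\ge m}|\hat u_i|<\infty$, and note that $\sum_{i>m}|u_i^*|\le2^{-cm/2}$. Summing (17) over $i\in J$ with $i\ge m$, and using (14), gives $F\le\tilde O((n/m)^a)(E+F+u_m^*)$. Hence
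$$F\le\tilde O\big((n/m)^a\big)(E+u_m^*).$$

Now take $i=1$ in (17), where $\hat u_1=-\Delta_1$, and isolate the term containing $u_m^*$. By (14) and (16),
$$u_m^*\le\tilde O(1)\,\big(E+F+2^{-cm/2}\big)\le\tilde O(E)+o(u_m^*).$$
The indices in $E$ are at most $\log_2m$, so Cauchy–Schwarz gives $E^2\le B\sum_{i\le\log_2m}w_i^{-1}=\tilde O(B)$. Therefore $B=\tilde\Omega(m^{-c})$, that is, $B\ge n^{-c-o(1)}$.

This proves the claim for $c\le2a$. For $c>2a$, keep the kernel, take $u^*=\psi_1$, and combine part 1 with $\rho=\tilde O(1)$. ∎

### E.3 The Logarithm at $b=-1$

In the setting of Theorem 4.1, work on the events (11) and (12). For $i\le k$, apply Lemma 3.2 with $y=z_i$ and $h$ the $i$-th unit vector. Then $v=0$ and $R^2\le2t/s_i^2$, so (10) gives $|\hat u_i(z_i)-1|\le2t/s_i$. This is at most $1/2$ for all $i$ up to a fixed fraction of $k$.

For these $i$, the functional $\hat u_i$ has squared norm at least $1/(4\|z_i\|^2)$, which is $\gtrsim1/n$ by (11) with $j=1$. When $b=-1$, summing with the weights $w_i\asymp1/i$ gives $V\gtrsim\sigma^2(\log n)/n$. ∎
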